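# Sharp Sample Complexity Exponents for Learning Random ReLU Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $A\in\mathbb R^{d\times d}$ from one trajectory of $X_{t+1}=\mathsf{ReLU}(AX_t)+\eta_t$ with Gaussian noise. Jain, Kowshik, Nagaraj and Netrapalli showed that some matrices require exponentially many samples in $d$. We ask how much of this difficulty remains for a typical matrix, with i.i.d. $\mathcal N(0,g^2/d)$ entries. For every gain $g<\sqrt2$, the answer is governed by an explicit number $r=r(g)\in(0,1)$:

a) Recovering every row takes $T=d^{1/(1-r)+o(1)}$ samples. The exponent diverges as $g\uparrow\sqrt2$.

b) The Bayes risk has a phase transition at $g_c\approx1.281$. It is of order $d^2/T$ below $g_c$. Above $g_c$ it follows the slower law $d\,(d/T)^{(1-r)/r}$, up to powers of $\log(T/d)$.

c) The convex proxy loss behind GLMtron and the Quasi Newton method has the strictly larger threshold $T=d^{(1+r)/(1-r)+o(1)}$. Above it, the minimizers are consistent. Below it, the loss is unbounded from below and these methods diverge.

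## 1 Introduction

A basic model of a non-linear dynamical system (NLDS) is
$$X_{t+1}=\phi(AX_t)+\eta_t, \tag{1}$$
where the link $\phi$ acts on each coordinate and the $\eta_t$ are independent noise vectors. The task is to estimate $A$ from $X_0,\dots,X_T$. When the slope of $\phi$ is bounded away from zero, Jain, Kowshik, Nagaraj and Netrapalli [1] achieve squared error $\tilde O(d^2/T)$ by minimizing a convex proxy loss. For $\phi=\mathsf{ReLU}$ they prove that $\exp(\Omega(d))$ samples can be necessary, although ReLU regression is easy with isotropic i.i.d. data.

Their hard instance has a row that points against the mean of the state, so the corresponding unit is almost never active. It is natural to ask whether this is an isolated pathology. *Is a typical ReLU system as easy to learn as ReLU regression with i.i.d. data?*

We show that it is not, and we determine the cost. A random row has a small random overlap with the mean of the state. As a result, the activation probabilities of the units have a power law tail at zero. The least active units set the sample complexity, and for large gains they also dominate the average error.

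**Our Contributions.** Let $A$ have i.i.d. $\mathcal N(0,g^2/d)$ entries with $0<g<\sqrt2$, and let $r$ be given by (3) below.

1. We determine the Bayes risk for all horizons between $d$ and any fixed power of $d$. The bounds match up to constants for $g<g_c$, and up to powers of $\log(eT/d)$ for $g\ge g_c$ (Theorem 1).
2. We show that the threshold for recovering all rows has exponent exactly $1/(1-r)$. Below it, no estimator beats the zero matrix asymptotically in worst-row error (Theorem 2).
3. We show that the threshold for the proxy loss has exponent exactly $(1+r)/(1-r)$ (Theorem 3). So typical ReLU systems are learnable in polynomial time. However, the estimator that is near-optimal for expansive links loses a power of $d$ at every gain.

| Gain $g$ | $r$ | Optimal sample size | Proxy loss | Bayes risk (up to logs) |
|---|---|---|---|---|
| $0.5$ | $0.042$ | $d^{1.04}$ | $d^{1.09}$ | $d^2/T$ |
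| $1$ | $0.217$ | $d^{1.28}$ | $d^{1.56}$ | $d^2/T$ |
| $g_c$ | $1/2$ | $d^{2}$ | $d^{3}$ | $d^2/T$ |
| $1.4$ | $0.851$ | $d^{6.7}$ | $d^{12.4}$ | $d\,(d/T)^{0.17}$ |

*Table 1: Rounded exponents. The sample sizes are for recovering every row. The ReLU bounds in [1, 2] are exponential in $d$.*

**Related Works.** Expansive links are treated in [1–4]. For ReLU, the closest results are the lower bound [1, Theorem 4] and the upper bound of Foster, Rakhlin and Sarkar [2, Theorem 3]. The latter has a factor exponential in $d$, which comes from the squared norm of the conditional mean of the state. That squared norm is of order $d$ in our model too. The upper bound also needs a diagonal Lyapunov condition. For $g>1$ the spectral radius of $A$ exceeds one, so this condition fails throughout the region where our phase transition occurs. We know of no earlier average-case recovery thresholds for (1).

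The dynamics of random networks are the subject of mean-field theory [5, 6], which predicts the critical gain $\sqrt2$ for ReLU [7] and broad distributions of firing rates [8, 9]. Our formula for activation probabilities is the one this theory predicts. Rigorous versions such as [10] concern fixed horizons. We need horizons beyond $d$, and relative accuracy for polynomially small probabilities, so we prove the required estimates directly. They rest on Gaussian conditioning [11, 12]; see [13, 14] for non-asymptotic forms.

Learning curves for random Ising models have been computed by the replica method [15]. Theorem 3 resembles the existence threshold for the logistic maximum likelihood estimate [16]. The gap between Theorems 2 and 3 parallels the $1/p$ versus $1/p^2$ gap for noisy halfspaces of bias $p$ [17].

## 2 Problem Statement

Throughout, $\phi(x)=\max(x,0)$, $X_0=0$, and the $\eta_t\sim\mathcal N(0,I)$ are independent of each other and of $A$. Since $\phi$ is homogeneous, unit noise variance is no restriction. Write $a_i$ for the $i$-th row of $A$ and $X_{t,i}$ for the $i$-th coordinate of $X_t$. The Bayes risk is
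$$\mathcal R(T)=\inf_{\hat A}\ \mathbb E\|\hat A-A\|_{\mathsf F}^2,$$
where $\hat A$ ranges over all functions of $X_0,\dots,X_T$. The proxy loss of [1] at a matrix with rows $b_i$ is $\mathcal L_{\mathsf{prox}}=\sum_i\mathcal L_i(b_i)$, where
$$\mathcal L_i(b)=\frac1T\sum_{t=0}^{T-1}\Big[\tfrac12\phi(\langle b,X_t\rangle)^2-X_{t+1,i}\langle b,X_t\rangle\Big]. \tag{2}$$

### 2.1 Assumptions

**Assumption 1 (Random System).** The entries of $A$ are i.i.d. $\mathcal N(0,g^2/d)$ for a fixed $g\in(0,\sqrt2)$.

**Assumption 2 (Polynomial Horizon).** $d\le T\le d^K$ for a fixed $K$.

Both hold throughout, and $d$ is sufficiently large. The constants $c,C>0$ may depend on fixed parameters such as $g$ and $K$, but not on $d$ or $T$. "With high probability" (w.h.p.) means with probability tending to one, over both $A$ and the noise.

### 2.2 Mean-Field Parameters

For standard normals $U,V$ with correlation $s$, the arc-cosine kernel [18] is
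$$\kappa(s):=2\,\mathbb E\,\phi(U)\phi(V)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{\pi}.$$
It satisfies $0\le\kappa'\le1$, $\kappa(0)>0$ and $\kappa(1)=1$. Hence there is a unique $r\in(0,1)$ with
$$r=\tfrac{g^2}{2}\kappa(r). \tag{3}$$
Equivalently, $r=\cos\psi$, where $\psi\in(0,\pi/2)$ solves $\tan\psi-\psi=\pi(2/g^2-1)$. So $r$ increases from $0$ to $1$ as $g$ increases from $0$ to $\sqrt2$. It equals $1/2$ at
$$g_c=\sqrt{\frac{6\pi}{2\pi+3\sqrt3}}\approx1.281 .$$
We also set
$$q=\frac1{1-g^2/2},\qquad \beta=\sqrt{\frac r{1-r}},\qquad \theta=\frac1{\beta^2}=\frac{1-r}{r},\qquad \alpha=\frac Td .$$

## 3 Optimal Learning with Exponential Weights

Our upper bounds use a tempered posterior mean for the square loss, an idea we take from [19]. It does not require knowledge of $g$.

**Algorithm 1 (Exponential Weights).** For each $i$, output the mean $\hat a_i$ of the probability density on $\{b:\|b\|\le2\}$ proportional to
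$$\exp\Big(-\frac18\sum_{t=0}^{T-1}\big(X_{t+1,i}-\phi(\langle b,X_t\rangle)\big)^2\Big).$$

**Theorem 1 (Phase Transition of the Risk).** Let $L=\log(eT/d)$.

1. If $g<g_c$, then $c\,d^2/T\le\mathcal R(T)\le C\,d^2/T$.
2. If $g\ge g_c$, then
$$c\,L^{-1/2}\,d\Big(\frac dT\Big)^{\frac{1-r}{r}}\le\mathcal R(T)\le C\,L^{3}\,d\Big(\frac dT\Big)^{\frac{1-r}{r}} .$$

Algorithm 1 attains both upper bounds.

The logarithms involve only $T/d$. The slow power law is therefore already visible when $T$ is a large constant multiple of $d$.

**Theorem 2 (Recovery Threshold).** Fix $\epsilon>0$.

1. If $T\ge d^{\frac1{1-r}+\epsilon}$, then Algorithm 1 satisfies $\max_i\|\hat a_i-a_i\|=o(1)$ w.h.p. If also $T\ge d^{2+\epsilon}$, then $\|\hat A-A\|_{\mathsf F}=o(1)$ w.h.p.
2. If $T\le d^{\frac1{1-r}-\epsilon}$, then every estimator satisfies $\max_i\|\hat a_i-a_i\|\ge g-o(1)$ w.h.p.

The zero matrix has worst-row error $g+o(1)$, so the constant in part 2 is the best possible. For $g\ge g_c$ we have $1/(1-r)\ge2$, and the same threshold governs recovery in Frobenius norm.

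## 4 Learning with the Proxy Loss

We do not know how to run Algorithm 1 in polynomial time. The proxy loss is convex, and the next theorem gives the statistical price of using it.

**Theorem 3 (Proxy Loss Threshold).** Fix $\epsilon>0$.

1. If $T\ge d^{\frac{1+r}{1-r}+\epsilon}$, then w.h.p. $\mathcal L_{\mathsf{prox}}$ has a minimizer, and every minimizer satisfies $\max_i\|\hat a_i-a_i\|\le d^{-\epsilon/8}$.
2. If $T\le d^{\frac{1+r}{1-r}-\epsilon}$, then w.h.p. $\inf\mathcal L_{\mathsf{prox}}=-\infty$.

**Remark 1.** For $T>d$, the Quasi Newton method of [1] is gradient descent on $\mathcal L_{\mathsf{prox}}$ in the metric $\hat G=\frac1T\sum_{t<T}X_tX_t^\top$. The loss is convex and $1$-smooth in this metric. With their step size, the standard bound gives, for every matrix $B$,
$$\mathcal L_{\mathsf{prox}}(A_k)\le\mathcal L_{\mathsf{prox}}(B)+\|(A_0-B)\hat G^{1/2}\|_{\mathsf F}^2/k .$$
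In case 2 the iterates therefore diverge. In case 1, inequality (13) below shows that a row error above $2d^{-\epsilon/8}$ costs at least $d^{-C}$ in the loss. So polynomially many iterations suffice. The same reasoning applies to unprojected GLMtron [2, 20] with step size $1/\|\hat G\|$.

**Remark 2.** Constraining the rows to a ball of fixed radius $R>g$ does not repair case 2. By convexity, some row of the constrained minimizer lies on the boundary, and its error is at least $R-g-o(1)$.

## 5 Proof Sketch

**Short Trajectories Suffice.** In $O(\log^2d)$ steps, the system probes $A$ only on a subspace of dimension $O(\log^2 d)$. On that subspace, $x\mapsto\phi(Ax)$ is $(g/\sqrt2+o(1))$-Lipschitz, even though $\|A\|\approx2g$. The law of the state after $\log^2d$ steps is thus invariant up to a superpolynomially small error. This error can be summed over any polynomial horizon.

**Activation Probabilities.** We delete a block of rows and show that the trajectory barely changes. The deleted rows are independent of the modified trajectory. Gaussian concentration for the *logarithm* of a smoothed activation probability then shows that unit $i$ is active with probability $(1+o(1))P_i$. Here $P_i=\Phi(\beta Z_i)$, where $Z_i$ is standard normal and $\Phi$ is the normal distribution function. Hence $\mathbb P(P_i\le p)\approx p^\theta$ and $\min_iP_i\approx d^{-\beta^2}$.

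**Optimal Error.** Row $i$ receives about $TP_i$ informative samples, and its optimal squared error is about $\min(1,d/(TP_i))$. The mean of $1/P_i$ is finite exactly when $\theta>1$, which gives $g_c$. The worst row needs $T\approx d^{1+\beta^2}=d^{1/(1-r)}$.

**Proxy Loss.** The gradient of (2) collects noise from all $T$ samples and has norm about $\sqrt{Td}$. Only the active samples supply curvature. So the proxy loss needs $TP_i\gg\sqrt{Td}$ for all $i$, that is, $T\gg d^{1+2\beta^2}=d^{(1+r)/(1-r)}$. Below this threshold we construct a direction that is inactive on every sample but correlates with the noise.

## 6 Conclusion

The mechanism behind the exponential lower bound of [1] is present in typical ReLU systems. Its cost is polynomial, with an exponent that varies continuously with the gain. Our results are limited to Gaussian weights and noise, and we have not determined the power of the logarithm in Theorem 1(2).

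The main open question is whether any polynomial time algorithm can recover all rows between the two thresholds. The analogy with [17] suggests a computational barrier, but Theorem 3 concerns only the proxy loss.

## Appendix A. Concentration Along the Trajectory

Let $\ell=\lceil\log^2d\rceil$ and $\delta_0=\ell/\sqrt d$, and fix $\lambda\in(g/\sqrt2,1)$. A quantity is *negligible* if it is $O(d^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All such bounds are uniform in the indices involved, so polynomially many events can be intersected. We use two standard facts.

**(F1)** If $E$ holds w.o.p. and $\mathcal G$ is a $\sigma$-field, then w.o.p. $\mathbb P(E^c\mid\mathcal G)$ is negligible. This is Markov's inequality.

**(F2)** Let $c_t$ be $\mathcal F_t$-measurable. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable and standard normal given $\mathcal F_t$. If $\sum c_t^2\le B^2$ w.o.p. for a deterministic $B$, then $|\sum c_t\xi_t|\le B\sqrt\ell$ w.o.p. This follows from the exponential martingale.

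Lemmas 1–5 and Proposition 1 are proved in Appendix E. Parts (b) and (c) of the first lemma are adaptive versions of the weight distribution estimates of [21].

**Lemma 1 (Adaptive Subspaces).** Let $\omega$ be independent of $A$, and let $n\le10\ell$. Suppose that, for each $k\le n$, the vector $v_k$ is a function of $\omega,Av_1,\dots,Av_{k-1}$. Then w.o.p., for all $u,v\in\operatorname{span}(v_1,\dots,v_n)$:

(a) $\|Av\|_\infty\le C\sqrt{\ell/d}\,\|v\|$.

(b) $\|\phi(Au)-\phi(Av)\|\le\lambda\|u-v\|$.

(c) If $u,v\ne0$, then $\langle\phi(Au),\phi(Av)\rangle=\|u\|\|v\|\big[\tfrac{g^2}2\kappa\big(\tfrac{\langle u,v\rangle}{\|u\|\|v\|}\big)+O(\delta_0)\big]$.

**Lemma 2 (Overlaps).** Let $X'$ be a second trajectory with the same $A$ and independent noise. There are deterministic numbers $q_t$ and $c_{s,t}$ such that w.o.p., for all $s,t\le\ell$,
$$\|X_t\|^2/d=q_t+O(\delta_0),\qquad \langle X_s,X'_t\rangle/d=c_{s,t}+O(\delta_0).$$
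Moreover, $q_t\in[1,q]$ for $t\ge1$, and $q_\ell-q$ and $c_{\ell,\ell}-rq$ are negligible.

Let $\nu$ be the law of $X_\ell$ given $A$, and let $Q$ be the transition kernel of (1).

**Lemma 3 (Forgetting).** Given $A$, draw $x\sim\nu$ independently of the trajectory. For $\ell\le t\le T$, the laws of
$$(A,X_0,\dots,X_{t-\ell},X_t)\quad\text{and}\quad(A,X_0,\dots,X_{t-\ell},x)$$
are at negligible total variation distance. Also, $\mathbb E\,\mathsf{TV}(\nu Q,\nu)$ is negligible.

**Lemma 4 (Long Horizons).** W.o.p., for all $t\le T$,
$$\|X_t\|^2\le2qd,\qquad \|AX_t\|_\infty+\|X_t\|_\infty\le C\sqrt\ell,\qquad \langle\mathbf 1,X_t\rangle\ge cd/\sqrt\ell\ \text{ if }t\ge2. \tag{4}$$
For any function $f:\mathbb R^d\to[0,1]$, which may depend on $A$, w.o.p.
$$\tfrac T2\nu(f)-\ell^3\le\sum_{t=0}^{T-2}f(X_t)\le\sum_{t=0}^{T-1}f(X_t)\le2T\nu(f)+\ell^3. \tag{5}$$

**Lemma 5 (Centering).** Let $x,x'$ be i.i.d. given $\mathcal G$, and let $\delta_0\le\delta=o(1)$. Suppose that w.o.p. $\|x\|^2/d=q+O(\delta)$ and $\langle x,x'\rangle/d=rq+O(\delta)$. Then there is a $\mathcal G$-measurable unit vector $\hat m$ with the following properties, where $\Pi=I-\hat m\hat m^\top$.

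(a) W.o.p. $\langle x,\hat m\rangle/\sqrt d=\sqrt{rq}+O(\delta)$ and $\|\Pi x\|^2/d=(1-r)q+O(\delta)$.

(b) Let $y$ be independent of $x$ given $\mathcal G$. Suppose that w.o.p. $\|y\|^2\le2qd$ and $\langle x,y\rangle/d=c_y+O(\delta)$, with $c_y$ deterministic. Then w.o.p. $\langle\Pi x,y\rangle=O(\delta d)$.

Let $J=\{1,\dots,\lfloor d/\ell^{13}\rfloor\}$ and $\tau=g\sqrt{q(1-r)}$.

**Proposition 1 (Activation Probabilities).** There is a unit vector $\hat m$, depending only on the rows outside $J$, with the following property. Put $Z_i=\sqrt d\,\langle a_i,\hat m\rangle/g$ for $i\in J$; these are i.i.d. standard normals. For every fixed $k$, w.o.p., uniformly in $i\in J$ and $y\in\mathbb R$,
$$\nu\{x:\langle a_i,x\rangle>y\}=(1+o(1))\,\Phi(\beta Z_i-y/\tau)+O(d^{-k}).$$

By symmetry, $J$ can be replaced by any set of the same size. So every row has such a standard normal $Z_i$, which is a function of $A$. We use independence only within $J$.

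Put $P_i=\Phi(\beta Z_i)$. The estimate $\Phi(-z)\asymp e^{-z^2/2}/(1+z)$ for $z\ge0$ gives
$$\mathbb P(P_i\le p)\asymp p^\theta\log(e/p)^{(\theta-1)/2},\qquad 0<p\le1. \tag{6}$$
A union bound over all rows, and independence within $J$, then show that for each fixed $\epsilon'>0$, w.h.p.
$$\min_{i\le d}P_i\ge d^{-\beta^2-\epsilon'},\qquad \min_{i\in J}P_i\le d^{-\beta^2+\epsilon'}. \tag{7}$$

Let $h(y)=\min(\phi(y),1)^2$, and define two counts of informative samples:
$$n_i=\#\{t<T:\langle a_i,X_t\rangle>0\},\qquad N_i=\sum_{t=1}^{T-1}\mathbb E\big[h(\langle a_i,X_t\rangle)\mid A,X_{t-1}\big].$$
For some $c_1\in(0,1)$, w.o.p.
$$n_i\le3TP_i+2\ell^3,\qquad N_i\ge\frac{c_1TP_i}{\log(e/P_i)}-2\ell^3. \tag{8}$$

The first bound is immediate from (5) and Proposition 1. For the second, put $h_i=h(\langle a_i,\cdot\rangle)$ and apply (5) to $Qh_i$. By Lemma 3, $\nu(Qh_i)-\nu(h_i)$ is w.o.p. negligible. Also,
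$$\nu(h_i)=\int_0^12y\,\nu\{\langle a_i,x\rangle>y\}\,dy .$$
Let $w=1/(1+\phi(-\beta Z_i))$. The Gaussian tail estimate gives $\Phi(\beta Z_i-y/\tau)\ge cP_i$ for $y\le w$, and $w^{-2}\le C\log(e/P_i)$. Restricting the integral to $[0,w]$ proves (8).

## Appendix B. Analysis of Exponential Weights

The next lemma is proved in Appendix E.

**Lemma 6 (Curvature).** Let $X$ be Gaussian with identity covariance and any mean. If $g/2\le\|a\|\le3/2$ and $\|\Delta\|\le4$, then
$$\mathbb E\min\big\{(\phi(\langle a+\Delta,X\rangle)-\phi(\langle a,X\rangle))^2,1\big\}\ge c_0\|\Delta\|^2\,\mathbb E\,h(\langle a,X\rangle).$$

Fix a row $i$. W.o.p. $g/2\le\|a_i\|\le3/2$, and we condition on such an $A$. Define
$$D_t(\Delta)=\phi(\langle a_i+\Delta,X_t\rangle)-\phi(\langle a_i,X_t\rangle),\qquad S(\Delta)=\sum_{t<T}D_t^2,\qquad M(\Delta)=\sum_{t<T}\eta_{t,i}D_t .$$
If $Y\in[0,1]$ and $\gamma\in(0,1]$, then $\mathbb Ee^{-\gamma Y}\le e^{-\gamma\mathbb EY/2}$. Apply this at each step to $Y=\min(D_t^2,1)$, conditionally on the past, and use Lemma 6. This gives
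$$\mathbb E\big[\exp(-\gamma S+\gamma c_0\|\Delta\|^2N_i/2)\mid A\big]\le1 .$$
Hence, for $\|\Delta\|\le4$ and any $n$ that is a function of $A$,
$$\mathbb E\big[e^{-\gamma S(\Delta)}\mathbb 1(N_i\ge n)\mid A\big]\le e^{-\gamma c_0n\|\Delta\|^2/2}. \tag{9}$$

**Proposition 2.** W.o.p., Algorithm 1 satisfies
$$\|\hat a_i-a_i\|^2\le C\min\Big\{1,\frac{\log^2(e/P_i)}{\alpha P_i}\Big\}.$$

*Proof.* Let $n=c_1TP_i/(2\log(e/P_i))\le T$. The error is at most $4$, so we may assume $n\ge d$. Then (8) gives $N_i\ge n$ w.o.p.

In the variable $\Delta=b-a_i$, the density in Algorithm 1 is proportional to $\Lambda=e^{M/4-S/8}$ on $\Omega=\{\Delta:\|a_i+\Delta\|\le2\}$.

*Mass far from the truth.* Write $\Lambda=(e^{M/2-S/8})^{1/2}(e^{-S/8})^{1/2}$. The variable $e^{M/2-S/8}$ has conditional mean one. By Cauchy–Schwarz and (9),
$$\mathbb E[\Lambda\,\mathbb 1(N_i\ge n)\mid A]\le e^{-c_0n\|\Delta\|^2/32}.$$
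Integrate this bound and apply Markov's inequality with factor $e^d$. For any $\rho$ that is a function of $A$, w.o.p.
$$\int_{\Omega\cap\{\|\Delta\|>\rho\}}\Lambda\le e^{Cd}n^{-d/2}e^{-cn\rho^2}.$$

*Total mass.* The ball $B$ of radius $\frac12\sqrt{d/T}$ about $0$ lies in $\Omega$. It contains a cube of volume $T^{-d/2}$. Let bars denote averages over $B$. By (4),
$$\sum_t\bar D_t^2\le\bar S\le\frac1{4T}\sum_t\|X_t\|^2\le qd/2 .$$
So $|\bar M|\le C\sqrt{d\ell}$ w.o.p. by (F2). Jensen's inequality gives $\int_\Omega\Lambda\ge e^{-Cd}T^{-d/2}$.

Now take $\rho^2=C'(d/n)\log(eT/n)$ with $C'$ large. The normalized mass of $\{\|\Delta\|>\rho\}$ is then at most $e^{-d}$. Thus $\|\hat a_i-a_i\|\le\rho+4e^{-d}$. Since $\log(eT/n)\le C\log(e/P_i)$, the claim follows. ∎

### B.1 Upper Bounds in Theorem 1

The error is always at most $2+\|a_i\|$. So the exceptional event of Proposition 2 contributes negligibly to the risk.

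If $g<g_c$, then $\theta>1$, and $\mathbb E[\log^2(e/P_i)/P_i]<\infty$ by (6). Each row therefore has risk at most $C/\alpha$.

If $g\ge g_c$, then $\theta\le1$, and $\mathbb P(P_i\le p)\le Cp^\theta$. By considering $P_i\ge1/\alpha$ and $P_i<1/\alpha$ separately, the bound of Proposition 2 is at most $C\min\{1,L^2/(\alpha P_i)\}$. Its expectation is at most
$$C\int_0^1\min\Big\{1,\Big(\frac{L^2}{\alpha u}\Big)^\theta\Big\}\,du\le CL^3\alpha^{-\theta}.$$
Summing over the rows proves both upper bounds. ∎

### B.2 Proof of Theorem 2(1)

Recall that $1/(1-r)=1+\beta^2$. The first claim follows from Proposition 2 and (7) with $\epsilon'=\epsilon/2$.

For the second, let $Y_i=\log^2(e/P_i)/P_i$ and $1/s=\max(1,\beta^2)+\epsilon/2$. Then $s<\min(1,\theta)$, so $\mathbb E(\sum_iY_i)^s\le\sum_i\mathbb EY_i^s\le Cd$. Hence w.h.p.
$$\|\hat A-A\|_{\mathsf F}^2\le C(d\log d)^{1/s}/\alpha=o(1). \qquad ∎$$

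## Appendix C. Parameter Recovery Lower Bounds

We use the integration by parts behind the van Trees inequality [22]. It is convenient to work with the truncated system
$$X_{t+1}=\phi(AX_t)\,\mathbb 1(\|X_t\|^2\le2qd)+\eta_t .$$
By (4), its trajectory agrees w.o.p. with that of (1).

Fix $i\in J$. Take $\hat m$ from Proposition 1, and let $\Pi=I-\hat m\hat m^\top$. Let $\mathcal G_i$ be generated by $Z_i$ and the rows other than $a_i$. Given $\mathcal G_i$, the vector $b=\Pi a_i$ has law $\mathcal N(0,\frac{g^2}d\Pi)$.

The conditional joint density of $(b,X_1,\dots,X_T)$ is locally Lipschitz in $b$ and has Gaussian decay in $b$. Its logarithmic gradient in $b$ is, almost everywhere, $V-\frac d{g^2}b$, where
$$V=\sum_{t<T}\eta_{t,i}\,\mathbb 1\big(\langle a_i,X_t\rangle>0,\ \|X_t\|^2\le2qd\big)\,\Pi X_t .$$
Let $E\in\mathcal G_i$ satisfy $E\subseteq\{P_i\le p\}$. Orthogonality of martingale increments and (8) give
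$$\mathbb E[\mathbb 1_E\|V\|^2]\le2qd\,\mathbb E[\mathbb 1_En_i]\le Cd(Tp+\ell^3)\mathbb P(E)+\text{negligible}. \tag{10}$$
Let $U\in\hat m^\perp$ be affine in $b$, with bounded coefficients that depend on $\mathcal G_i$ and the trajectory. Integrating by parts in $b$ gives
$$\mathbb E\big[\mathbb 1_E\langle U,\tfrac d{g^2}b-V\rangle\big]=\mathbb E[\mathbb 1_E\operatorname{div}_bU]. \tag{11}$$

### C.1 Lower Bounds in Theorem 1

Since $\|a_i\|\le2$ w.o.p., projecting $\hat a_i$ onto the ball of radius $2$ increases its risk at most negligibly. So assume $\|\hat a_i\|\le2$. Passing between the original and truncated systems then also has negligible cost.

Take $E=\{P_i\le p\}$ with $p\in\{1,1/\alpha\}$. By (6), $\mathbb P(E)\ge d^{-C}$. So (10) yields
$$\mathbb E\big[\mathbb 1_E\|\tfrac d{g^2}b-V\|^2\big]\le Cd^2(1+\alpha p)\mathbb P(E).$$
Apply (11) to $U=b-\Pi\hat a_i$, which has divergence $d-1$. Cauchy–Schwarz gives
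$$\mathbb E\|\hat a_i-a_i\|^2\ge\frac{c\,\mathbb P(P_i\le p)}{1+\alpha p}.$$
The choice $p=1$ gives $c/\alpha$. The choice $p=1/\alpha$ gives at least $cL^{-1/2}\alpha^{-\theta}$, by (6). By symmetry all rows have the same Bayes risk, and the lower bounds follow. ∎

### C.2 Proof of Theorem 2(2)

Let $p=d^{-\beta^2+\epsilon/2}$, so that $\alpha p\le d^{-\epsilon/2}$. Let $E_i\in\mathcal G_i$ be the event that $i$ is the first index in $J$ with $P_i\le p$. These events are disjoint, and by (7) one of them occurs w.h.p.

Let $u_i\in\hat m^\perp$ be a unit vector parallel to $\Pi\hat a_i$. If $\Pi\hat a_i=0$, choose $u_i$ as a function of $\hat m$. Apply (11) to $U=u_i\langle u_i,b\rangle$, which has divergence one. We have
$$\langle u_i,b\rangle\langle u_i,V\rangle\le\tfrac d{2g^2}\langle u_i,b\rangle^2+\tfrac{g^2}{2d}\|V\|^2 .$$
Together with (10), this gives
$$\mathbb E[\mathbb 1_{E_i}\langle u_i,a_i\rangle^2]\le C(\alpha p+\ell^3/d)\,\mathbb P(E_i)+\text{negligible}.$$
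Summing over $i\in J$ shows that $\langle u_i,a_i\rangle=o(1)$ w.h.p. at the selected index. Finally,
$$\|\hat a_i-a_i\|^2\ge\|\Pi a_i\|^2-\langle u_i,a_i\rangle^2,$$
and w.o.p. $\|\Pi a_i\|^2=g^2+o(1)$ for all $i\in J$. ∎

## Appendix D. Analysis of the Proxy Loss

Recall that $(1+r)/(1-r)=1+2\beta^2$.

### D.1 Proof of Theorem 3(1)

Put $n=Td^{-\beta^2-\epsilon/4}$ and $\rho=d^{-\epsilon/8}$. By (7) and (8), w.h.p. $N_i\ge n$ for all $i$. The assumption on $T$ gives
$$n\rho^2\ge d^{1+\beta^2},\qquad n\rho\ge d^{\epsilon/8}\sqrt{Td}. \tag{12}$$

Fix $i$ and use the notation of Appendix B. For $\|\Delta\|=\rho$, inequality (9) with $\gamma=1$ gives
$$\mathbb P\big(S(\Delta)\le c_0n\rho^2/4,\ N_i\ge n\mid A\big)\le e^{-c_0n\rho^2/4}.$$
This sphere has a $1/(dT)$-net of size $e^{Cd\log d}$. By (4), $\sqrt S$ is $\sqrt{2qdT}$-Lipschitz. A union bound therefore shows that w.h.p. $S(\Delta)\ge cn\rho^2$ on the whole sphere, for every row.

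Applying (F2) and (4) to each coordinate gives $\|\sum_t\eta_{t,i}X_t\|\le C\ell\sqrt{Td}$ w.o.p. Since $\phi$ is monotone and $1$-Lipschitz, $D_t\langle\Delta,X_t\rangle\ge D_t^2$. So by (12), on the sphere,
$$T\langle\nabla\mathcal L_i(a_i+\Delta),\Delta\rangle=\sum_t(D_t-\eta_{t,i})\langle\Delta,X_t\rangle\ge cn\rho^2-C\rho\ell\sqrt{Td}\ge\tfrac c2n\rho^2. \tag{13}$$
By convexity, $\mathcal L_i$ strictly increases along every ray from $a_i$ beyond distance $\rho$. Hence it has a minimizer, and all its minimizers lie within $\rho$ of $a_i$. ∎

### D.2 Proof of Theorem 3(2)

Here we take $\Pi$ from Lemma 5, applied to two samples of $\nu$ with $\mathcal G=\sigma(A)$ and $\delta=\delta_0$. The estimates in Steps 1–3 hold w.o.p. for each fixed $i$, and hence for all $i$ simultaneously.

*Step 1: distant states are nearly orthogonal.* Given $A$, draw $x\sim\nu$ independently of the trajectory. Lemmas 2 and 5(b) give $|\langle\Pi x,X_t\rangle|\le C\ell\sqrt d$ for $t\le\ell$. Lemma 3 extends this to all $t\le T$. Applying Lemma 3 again, and using Lemma 5(a),
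$$|\langle\Pi X_s,X_t\rangle|\le C\ell\sqrt d\ \text{ if }|s-t|\ge\ell,\qquad \|\Pi X_t\|^2\ge cd\ \text{ if }t\ge\ell. \tag{14}$$

*Step 2: the noise direction.* Let $W_k=\sum_{s<k}\eta_{s,i}\Pi X_s$. We claim that
$$|\langle W_k,X_t\rangle|\le\ell^2\sqrt{Td}\quad\text{for all }k,t\le T,\qquad \|W_T\|^2\ge cTd. \tag{15}$$
Split the sum defining $\langle W_k,X_t\rangle$ into three parts.

- The terms with $s>t+\ell$ contribute $O(\ell^{3/2}\sqrt{Td})$, by (14) and (F2).
- The terms with $|s-t|\le\ell$ contribute $O(\ell^{3/2}d)$, by (4) and $|\eta_{s,i}|\le\sqrt\ell$.
- The terms with $s<t-\ell$ are functions of $(A,X_0,\dots,X_{t-\ell},X_t)$. By Lemma 3 we may replace $X_t$ by $x$. Then (F2), in the filtration enlarged by $x$, bounds their sum by $O(\ell^{3/2}\sqrt{Td})$.

Since $d\le T$, the first bound in (15) follows. For the second, expand
$$\|W_T\|^2=\sum_{t<T}\eta_{t,i}^2\|\Pi X_t\|^2+2\sum_{t<T}\eta_{t,i}\langle W_t,X_t\rangle .$$
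The first sum is at least $cTd$ by (14). The second is $O(\ell^{5/2}T\sqrt d)$ by (F2).

*Step 3: a direction that is never active.* Let $z=(\ell\mathbf 1+X_1)/d$. Then $\frac12\le\langle z,X_t\rangle\le C\ell$ for $1\le t\le T$. For $t\ge2$ this follows from (4). For $t=1$ it follows from $X_1=\eta_0$. Define
$$v=\frac{W_T}{\sqrt{Td}}-2\ell^2z .$$
By (15) and $X_0=0$, we have $-C\ell^3\le\langle v,X_t\rangle\le0$ for all $t\le T$.

Next, $\sum_{t<T}\eta_{t,i}\langle W_T,X_t\rangle=\|W_T\|^2$. The number $\langle z,X_t\rangle$ is known at time $t$, so (F2) bounds $\sum_{t<T}\eta_{t,i}\langle z,X_t\rangle$ by $O(\ell^{3/2}\sqrt T)$. Finally, $\phi(\langle a_i,X_t\rangle)$ is at most $C\sqrt\ell$ and is nonzero only $n_i$ times. Altogether,
$$\sum_{t<T}X_{t+1,i}\langle v,X_t\rangle\ge c\sqrt{Td}-C\ell^{7/2}\big(\sqrt T+n_i\big). \tag{16}$$

*Step 4: choosing the row.* By (7) and (8), w.h.p. some row has
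$$n_i\le3Td^{-\beta^2+\epsilon/4}+2\ell^3\le3d^{-\epsilon/4}\sqrt{Td}+2\ell^3 .$$
For this row the right side of (16) is positive. The quadratic term in (2) vanishes at $sv$ for every $s>0$. Hence $\mathcal L_i(sv)\to-\infty$ as $s\to\infty$. ∎

## Appendix E. Proofs of Technical Lemmas

Whenever Lemma 1 is applied below, $\omega$ consists of the noise sequences, and the $v_k$ are the states of the trajectories under discussion.

### E.1 Proof of Lemma 1

Apply Gram–Schmidt to obtain orthonormal vectors $o_1,\dots,o_n$. If $v_k$ already lies in the span of $o_1,\dots,o_{k-1}$, use instead the first standard basis vector outside that span.

Given $\omega,Ao_1,\dots,Ao_{k-1}$, the vector $o_k$ is determined. By induction, the restriction of $A$ to the orthogonal complement of $o_1,\dots,o_{k-1}$ still has its original law. So $\Xi=\frac{\sqrt d}gA[o_1,\dots,o_n]$ has i.i.d. standard normal entries. Its rows $\xi_j$ have norm at most $C\sqrt\ell$ w.o.p., which proves (a).

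Let $\chi(s)=\min(1,\phi(1+\ell s))\ge\mathbb 1(s\ge0)$. For unit vectors $x,y\in\mathbb R^n$, consider the averages
$$\frac1d\sum_j\phi(\langle\xi_j,x\rangle)\phi(\langle\xi_j,y\rangle),\qquad \frac1d\sum_j\chi(\langle\xi_j,x\rangle)\langle\xi_j,y\rangle^2 .$$
The first has mean $\kappa(\langle x,y\rangle)/2$. The second has mean $\frac12+O(\ell^{-1/2})$, by the symmetry $\xi\mapsto-\xi$ and Cauchy–Schwarz.

The summands have bounded sub-exponential norm. By Bernstein's inequality, each average deviates from its mean by more than $\delta_0$ with probability at most $2e^{-c\ell^2}$. A $1/d$-net of the pairs $(x,y)$ has size $e^{O(\ell^{3/2})}$. On the event in (a), the summands are $C\ell^{5/2}$-Lipschitz in $(x,y)$. So w.o.p. both deviations are $O(\delta_0)$ uniformly.

The first average gives (c). The second shows that the derivative of $u\mapsto\phi(Au)$ along any unit speed segment in the span has norm at most $g\sqrt{1/2+o(1)}\le\lambda$ almost everywhere. Integrating gives (b). ∎

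### E.2 Proof of Lemma 2

Extend $\kappa$ continuously by constants outside $[-1,1]$, and put $\Gamma(a,b,c)=\frac{g^2}2\sqrt{ab}\,\kappa(c/\sqrt{ab})$. For $a,b\in[\frac12,2q]$, this function is $\frac{g^2}2$-Lipschitz in $c$ and $C$-Lipschitz in $(a,b)$.

Let $q_0=0$ and $q_{t+1}=1+\frac{g^2}2q_t$. Let $c_{s,t}=0$ if $\min(s,t)\le1$, and let $c_{s+1,t+1}=\Gamma(q_s,q_t,c_{s,t})$ for $s,t\ge1$.

By Lemma 1(b), all the states have norm $O(\sqrt d)$ w.o.p. Expand $\|X_{t+1}\|^2$ and $\langle X_{s+1},X'_{t+1}\rangle$ using (1). We have $\|\eta_t\|^2=d+O(\sqrt{d\ell})$ w.o.p. Every other term involving the new noise is an inner product of a standard Gaussian vector with an independent vector of norm $O(\sqrt d)$. Such terms are $O(\sqrt{d\ell})$ w.o.p., and so is $\langle X_s,X'_t\rangle$ when $\min(s,t)=1$.

By Lemma 1(c), the normalized squared norms and inner products therefore obey the two recursions up to errors $O(\delta_0)$. Both recursions contract by the factor $g^2/2$, so the accumulated errors remain $O(\delta_0)$.

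Finally, $q_t=q(1-(g^2/2)^t)$ and $\Gamma(q,q,rq)=rq$. Hence $|c_{\ell,\ell}-rq|\le C\ell(g^2/2)^\ell$. ∎

### E.3 Proof of Lemma 3

The distance in question is $\Delta_{t-\ell}$, where $\Delta_s=\mathbb E\,\mathsf{TV}(Q^\ell(X_s,\cdot),\nu)$.

For $s\le\ell$, start a second process at $\tilde X_s=0$ and drive it with the same noise as $X$. Given $(A,X_s)$, the state $\tilde X_{s+\ell}$ has law $\nu$. By Lemmas 1(b) and 2, w.o.p.
$$\|\phi(AX_{s+\ell-1})-\phi(A\tilde X_{s+\ell-1})\|\le\lambda^\ell\|X_s\|\le C\lambda^\ell\sqrt d .$$
This is negligible. For the last step, use $\mathsf{TV}(\mathcal N(u,I),\mathcal N(u',I))\le\min(1,\|u-u'\|)$ and the convexity of total variation. It follows that $\Delta_s$ is negligible for $s\le\ell$.

In particular, $\mathbb E\,\mathsf{TV}(\nu Q,\nu)\le\Delta_1$ is negligible. Markov kernels do not increase total variation, so $\mathbb E\,\mathsf{TV}(\nu Q^k,\nu)\le k\Delta_1$. Therefore $\Delta_s\le\Delta_\ell+T\Delta_1$ for $\ell\le s\le T$. ∎

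### E.4 Proof of Lemma 4

For $t\le\ell$, the first two bounds in (4) follow from Lemmas 1(a) and 2. For $2\le t\le\ell$, the vector $\phi(AX_{t-1})$ has entries in $[0,C\sqrt\ell]$. Its squared norm is at least $cd$ by Lemma 1(c). So its entries sum to at least $cd/\sqrt\ell$, while $\langle\mathbf 1,\eta_{t-1}\rangle=O(\sqrt{d\ell})$. All three bounds concern only $(A,X_t)$, so Lemma 3 extends them to $t\le T$.

For (5), split the times $\ell\le t\le T-2$ into residue classes modulo $\ell$. Within one class, apply Lemma 3 repeatedly, starting from the last time. This replaces the states by conditionally i.i.d. samples from $\nu$ at negligible cost. By Bernstein's inequality, each class sum is w.o.p. within $\frac14(\text{its conditional mean})+C\ell$ of that mean. Summing over the classes and adding the $\ell+1$ omitted times proves (5). ∎

### E.5 Proof of Lemma 5

Let $m=\mathbb E[x\,\mathbb 1(\|x\|^2\le2qd)\mid\mathcal G]$. For $y$ as in (b), average over $x$ given $(\mathcal G,y)$ and use (F1). This shows that $\langle m,y\rangle/d=c_y+O(\delta)$ w.o.p.

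In particular, $\langle m,x'\rangle/d=rq+O(\delta)$, and the same holds for $x$. Averaging once more gives $\|m\|^2/d=rq+O(\delta)$ w.o.p. Take $\hat m=m/\|m\|$, or any fixed unit vector if $m=0$. Part (a) follows. Moreover, $\Pi x=x-(1+O(\delta))m$, which gives (b). ∎

### E.6 Proof of Proposition 1

*Deleting rows.* Let $X^0$ be the trajectory obtained by setting the rows in $J$ to zero and keeping the same noise. Apply Lemma 1 to $X_t$ and $X^0_t$ for $t\le\ell$. W.o.p. $\|X^0_t\|\le C\sqrt d$ and
$$\|X_{t+1}-X^0_{t+1}\|\le\lambda\|X_t-X_t^0\|+\sqrt{|J|}\,\|AX_t^0\|_\infty\le\lambda\|X_t-X_t^0\|+C\sqrt d\,\ell^{-6}.$$
Hence $\|X_\ell-X_\ell^0\|\le C\sqrt d\,\ell^{-6}$. By Lemma 1(a), also $\|A(X_\ell-X_\ell^0)\|_\infty\le C\ell^{-11/2}$.

Let $\mathcal G$ be generated by the rows outside $J$. By the bound just proved and Lemma 2, two conditionally independent copies of $X_\ell^0$ satisfy the hypotheses of Lemma 5 with $\delta=\ell^{-6}$. This defines $\hat m$ and $\Pi$.

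Put $u=\Pi X_\ell^0/\|\Pi X_\ell^0\|$, and let $\mu$ be its law given $\mathcal G$. This is also its law given $A$. By Lemma 5 and (F1), w.o.p.
$$\mu\otimes\mu\{|\langle u,u'\rangle|>C\ell^{-6}\}\ \text{ is negligible}. \tag{17}$$

For $i\in J$, let $w_i=\sqrt d\,\Pi a_i/g$. Given $\mathcal G$, it is a standard Gaussian vector in $\hat m^\perp$, independent of $u$ and $Z_i$. So $|Z_i|$ and $|\langle w_i,u\rangle|$ are at most $\sqrt\ell$ w.o.p. Lemma 5(a) now gives, w.o.p.,
$$\langle a_i,X_\ell\rangle=\tau\big(\beta Z_i+\langle w_i,u\rangle\big)+O(\ell^{-5}).$$
Uniformly in $s$, we have $\Phi(s+O(1/\ell))=(1+o(1))\Phi(s)$ up to a negligible error. By (F1) applied to $\sigma(A)$, it therefore suffices to prove that w.o.p., for all $s$,
$$F(s):=\mu\{u:\langle w_i,u\rangle>s\}=(1+o(1))\Phi(-s)+O(d^{-k}). \tag{18}$$

*Tails of a random projection.* Statement (18) is a relative-error form of the Diaconis–Freedman phenomenon [23]. Condition on $\mathcal G$, assume (17), and fix $s$.

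Let $f$ equal $d^{-k}$ on $(-\infty,s-1/\ell]$ and $1$ on $[s,\infty)$, with $\log f$ linear in between. Then $|f'|\le k\ell^{3/2}f$. Put $H(w)=\int f(\langle w,u\rangle)\,\mu(du)\ge d^{-k}$. For almost every $w$, by (17),
$$\|\nabla H(w)\|^2=\iint f'(\langle w,u\rangle)f'(\langle w,u'\rangle)\langle u,u'\rangle\,d\mu\,d\mu\le k^2\ell^3\big(C\ell^{-6}H^2+\text{negligible}\big)\le C\ell^{-3}H^2 .$$
So $\log H$ is $C\ell^{-3/2}$-Lipschitz.

Gaussian concentration gives $|\log H(w_i)-\mathbb E\log H|\le1/\ell$ w.o.p. It also gives $0\le\log\mathbb EH-\mathbb E\log H\le C\ell^{-3}$. Hence $H(w_i)=(1+O(1/\ell))\,\mathbb EH$ w.o.p. Finally,
$$F(s)\le H(w_i)\le F(s-1/\ell)+d^{-k},\qquad \Phi(-s)\le\mathbb EH\le\Phi(-s+1/\ell)+d^{-k}.$$
Apply these bounds on a grid of mesh $1/\ell$ in $[-\sqrt\ell,\sqrt\ell]$. Monotonicity of $F$ then gives (18) for all $s$. ∎

### E.7 Proof of Lemma 6

Let $Y=\langle a,X\rangle$, with mean $y_0$ and density $f$. Put $w=1/(1+\phi(-y_0))\le1$. We first record two facts:

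(i) $\mathbb E\,h(Y)\le Cw^2\,\mathbb P(Y>w)$.

(ii) Given $Y>w$, the density of $Y$ is at most $C/w$.

If $y_0\ge0$, then $w=1$ and $\mathbb P(Y>1)\ge c$, so both are clear. If $y_0<0$, then for $y\ge0$,
$$f(y)=f(0)\exp\Big(-\frac{y^2+2y|y_0|}{2\|a\|^2}\Big).$$
This is at least $cf(0)$ on $[0,2w]$, and at most $Cf(0)e^{-cy/w}$ on $[0,\infty)$. Hence $\mathbb P(Y>w)\ge cf(0)w$ and $\mathbb Eh(Y)\le Cf(0)w^3$. Both facts follow.

Split $\Delta$ into its components parallel and orthogonal to $a$. One of them has norm at least $\|\Delta\|/2$. The orthogonal component contributes to $\langle\Delta,X\rangle$ a Gaussian independent of $Y$. The parallel component contributes a multiple of $Y$. In either case, by (ii), the density of $\langle\Delta,X\rangle$ given $Y>w$ is at most $C/(w\|\Delta\|)$.

So, given $Y>w$, we have $|\langle\Delta,X\rangle|\ge cw\|\Delta\|$ with probability at least $\frac12$. Also, $|\phi(y+z)-\phi(y)|\ge\min(|z|,\phi(y))$ for all $y,z$. Since $\|\Delta\|\le4$, the left side of the lemma is at least $cw^2\|\Delta\|^2\,\mathbb P(Y>w)$. Fact (i) completes the proof. ∎
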